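# Decreasing Gibbs Weights and a Short Proof of the Annealing Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*—Geman and Geman proved that the Gibbs Sampler on a finite configuration space converges in distribution to the uniform measure on the states of least energy, provided that every site is visited with bounded gaps and the temperature decreases to zero while eventually staying above $N\Delta/\log t$. Here $N$ is the number of sites and $\Delta$ is the range of the energy. We give a short, self-contained proof. The Gibbs weights, left unnormalized, decrease during cooling, and so the smallest ratio of probability to weight can never fall. Following this one number replaces both the contraction argument and the tracking of equilibria found in the standard proof. The same lines give convergence at fixed temperature. A second short argument shows that, under the other hypotheses of the annealing theorem, $N\Delta$ may be replaced by $\Delta$. No smaller multiple of $\Delta$ works for every energy function.

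*Index Terms*—Annealing, cooling schedule, Gibbs distribution, Gibbs Sampler, nonstationary Markov chain, separation.

## I. Introduction

The annealing theorem of Geman and Geman [8, Theorem B] guarantees that a sufficiently slow cooling of the Gibbs Sampler finds the global minima of an energy function. Its usual proof has two halves. One shows that the chain forgets its starting point. The other shows that the chain keeps pace with the Gibbs distribution, which moves as the temperature falls. The second half is awkward because Gibbs probabilities move in both directions, and some of them rise before they fall.

That difficulty comes entirely from normalization. Without it, the two halves become a single argument, which runs informally as follows.

1) Shift the energy $U$ so that its minimum is zero, and give each configuration the *weight* $e^{-U/T}$. Updating a site preserves these weights. Cooling can only lower them.

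2) Hence, once the law of the chain dominates some multiple of the current weights, it dominates the same multiple of the current weights at every later time. Take the largest such multiple, and call the probability left over the *remainder*.

3) A sweep of the sites spreads a small fraction of the remainder over all configurations, and this raises the multiple. The fractions have an infinite sum, while the multiple cannot exceed one. The remainder must therefore tend to zero.

This proves the theorem in full, including arbitrary visiting orders with bounded gaps and the uniformity of the limit. It also covers the refinement, noted in [8], in which only one-site energy differences enter the schedule. Separately, we use the decrease of the weights in a sum-of-squares argument that removes the factor $N$.

The sampler and its weights are introduced in Section II. Section III compares our approach with earlier ones and identifies the borrowed ideas. The theorems are stated in Section IV, and Section V contains some final comments. The proofs are in the Appendix and use no outside results.

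## II. Gibbs Sampler and Gibbs Weights

Let $S$ be a set of $N$ sites, $\Lambda$ a set of $L$ states, and $\Omega=\Lambda^S$. The energy $U$ is any real function on $\Omega$. Adding a constant to $U$ does not affect the sampler, so we take $\min U=0$. Put
$$\Omega_0=\{\omega:U(\omega)=0\},\qquad \Delta=\max U,$$
and let $\pi_0$ be the uniform distribution on $\Omega_0$. Let $\Delta_1$ be the largest value of $|U(\omega)-U(\eta)|$ over configurations that differ in at most one site. Then $\Delta_1\le\Delta\le N\Delta_1$.

Throughout, the temperatures $T(1)\ge T(2)\ge\cdots$ are positive and nonincreasing, and we set $T(0)=T(1)$. For a row vector $v$ indexed by $\Omega$, write $v(A)=\sum_{\omega\in A}v(\omega)$. Inequalities between vectors are meant entrywise. The *weights* and their total are
$$w_t(\omega)=e^{-U(\omega)/T(t)},\qquad Z_t=w_t(\Omega).$$
Since $U\ge0$,
$$0<w_t\le w_{t-1}\le1,\qquad w_t=1\ \text{ on }\Omega_0. \tag{2.1}$$
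Thus $w_t$ has a limit $w_\infty$, whose total $Z_\infty$ is at least one. Set $\pi_\infty=w_\infty/Z_\infty$. If $T(t)\to0$, then $\pi_\infty=\pi_0$. Otherwise $\pi_\infty$ is the Gibbs distribution at the limiting temperature.

Fix a nonrandom sequence of sites $n_1,n_2,\dots$. A *fiber* at time $t$ is a set of $L$ configurations that agree at all sites other than $n_t$. The Gibbs Sampler is the Markov chain that draws $X(t)$ from the fiber containing $X(t-1)$, with probabilities proportional to $w_t$. Its transition matrix $M_t$ therefore acts by
$$(vM_t)(\omega)=v(F)\,\frac{w_t(\omega)}{w_t(F)}, \tag{2.2}$$
where $F$ is the fiber containing $\omega$. We write $p_t$ for the law of $X(t)$, so that $p_t=p_{t-1}M_t$. The initial law $p_0$ is arbitrary.

By (2.2), $w_tM_t=w_t$. Since $M_t$ has nonnegative entries, (2.1) now gives the inequality on which the proof rests:
$$w_{t-1}M_t\ \ge\ w_t. \tag{2.3}$$

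## III. Related Convergence Proofs

The simplest earlier proof known to us is the textbook form of the argument in [8], based on Dobrushin's coefficient [7]. See Winkler [16] and Brémaud [3], and Mitra *et al.* [12] for the Metropolis algorithm. It consists of

i) a lower bound on the transition probabilities over a sweep;

ii) contraction in total variation, with an infinite product of contraction coefficients shown to vanish;

iii) summability of the distances between successive Gibbs distributions, obtained by showing that each Gibbs probability is eventually monotone;

iv) a telescoping estimate and a double limit, which combine ii) and iii).

We keep i), which is due to Geman and Geman [8, (A.2), (A.3)] and is reproved below as Lemma 1. Steps ii)–iv), which account for Lemma 3 and most of Lemmas 1 and 2 in [8], are replaced by (2.3) and the convergence of a bounded monotone sequence.

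At fixed temperature our argument reduces to a classical one of Doeblin type. The mass of the remainder is then the *separation* of Aldous and Diaconis [1], whose monotonicity is well known. Our contribution is the observation that the smallest ratio to the unnormalized weights stays monotone during cooling, and that this identifies the limit with no error terms to sum.

Monotone unnormalized measures have been used for other nonstationary chains, for example by Amir *et al.* [2]. The closest work we know is that of Moumeni [13], whose Lemma 1.15 gives a monotone weighted supremum distance. There the invariant measures increase, and the aim is to bound the distance between two copies of the chain. The iterated form of (2.3) can also be read off from the identity behind Neal's annealed importance sampling [14], since the importance weights here are at most one.

Our second argument treats a site update as an orthogonal projection, a standard viewpoint discussed by Diaconis *et al.* [6]. Showing that successive projections differ little is a classical device (see Halperin [10]), and monotonicity under a changing norm is studied by Combettes and Vũ [5].

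Finally, cooling constants adapted to the energy landscape are known. For Metropolis-type chains with a fixed proposal mechanism, see Hajek [9] and Holley and Stroock [11]; another proof through mixing estimates is given by Nolte and Schrader [15]. For the Gibbs Sampler, see Chiang and Chow [4]. We do not improve on such constants. The interest of Theorem E below lies in its elementary proof and its validity for every visiting order with bounded gaps.

## IV. Convergence Theorems

Say that the visits have *bounded gaps* if, for some integer $\tau$, every $\tau$ consecutive terms of $(n_t)$ include all the sites. We retain the letters of [8] for the theorems stated there and call ours D and E.

*Theorem B (Annealing [8]):* Suppose that the visits have bounded gaps, that $T(t)$ decreases to zero, and that $T(t)\ge N\Delta/\log t$ for all large $t$. Then $p_t\to\pi_0$ for every initial law.

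It costs nothing to prove a more general statement.

*Theorem D (Monotone Cooling):* Let $T(t)$ be positive and nonincreasing. Let $0=t_0<t_1<\cdots$ be times such that every site is visited in each block $t_{k-1}<t\le t_k$. If
$$\sum_{k\ge1}e^{-N\Delta_1/T(t_k)}=\infty, \tag{4.1}$$
then $p_t\to\pi_\infty$ for every initial law.

To obtain Theorem B, take $t_k=k\tau$. For large $k$ the $k$th term of (4.1) is at least $1/(k\tau)$, so the series diverges, and $\pi_\infty=\pi_0$. This uses only $T(t)\ge N\Delta_1/\log t$, which is the refinement mentioned in Section I.

The relaxation theorem [8, Theorem A] follows as well. If the temperature is constant and each site is visited infinitely often, then suitable blocks exist and the terms of (4.1) are equal and positive. Hence $p_t$ converges to the Gibbs distribution.

The next result is not needed for Theorem B, but strengthens it.

*Theorem E (Cooling Constant):* Suppose that the visits have bounded gaps, that $T(t)$ decreases to zero, and that
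$$\sum_{t\ge1}e^{-\Delta/T(t)}=\infty. \tag{4.2}$$
Then $p_t\to\pi_0$ for every initial law. In particular, (4.2) holds if $T(t)\ge\Delta/\log t$ for all large $t$.

Condition (4.2) cannot be weakened without knowing more about $U$. Take two sites, visited alternately, with states $\pm1$. Let $U=0$ when the two states agree and $U=\Delta>0$ when they differ, and start from $(1,1)$. Let $\sigma_t$ be the value drawn at time $t$, with $\sigma_0=1$. Given the past, $\sigma_t=-\sigma_{t-1}$ with probability $q_t=1/(1+e^{\Delta/T(t)})<1/2$. Therefore
$$E\sigma_t=\prod_{j=1}^t(1-2q_j).$$
If (4.2) fails, then $\sum q_j<\infty$ and this product has a positive limit. Both coordinates have mean zero under $\pi_0$, so $p_t$ does not converge to $\pi_0$. This happens for $T(t)=C/\log(1+t)$ whenever $0<C<\Delta$.

## V. Concluding Remarks

The proof of Theorem D uses only two properties of the sampler: each update preserves the current weights, and each sweep satisfies a lower bound. It therefore applies unchanged to any update rule with these properties, as long as the lower bounds have an infinite sum.

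The results are asymptotic. In image models $\Delta$ itself usually grows in proportion to $N$, so Theorem E does not justify the fast schedules used in practice. We have not considered the ergodic theorem [8, Theorem C].

## Appendix: Proofs of Theorems

### Background and Notation

We use only (2.1)–(2.3). Write $x^+=\max(x,0)$ and $\|f\|=\max_\omega|f(\omega)|$. Products and quotients of functions on $\Omega$ are taken entrywise. The two proofs below are independent, and the first one alone establishes Theorem B.

*Proof of Theorem D:* Put $\epsilon_k=L^{-N}e^{-N\Delta_1/T(t_k)}$, so that $\sum\epsilon_k=\infty$.

*Lemma 1:* For all $k\ge1$ and $\eta,\omega\in\Omega$,
$$P\big(X(t_k)=\omega\mid X(t_{k-1})=\eta\big)\ge\epsilon_k.$$

Granting the lemma for the moment, define
$$a_t=\min_\omega\frac{p_t(\omega)}{w_t(\omega)},\qquad r_t=p_t-a_tw_t.$$
Then $r_t\ge0$ and $r_t(\Omega)=1-a_tZ_t$. In particular, $0\le a_t\le1$. For $u>t$, repeated use of (2.3) gives
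$$p_u=(a_tw_t+r_t)M_{t+1}\cdots M_u\ \ge\ a_tw_u+r_tM_{t+1}\cdots M_u. \tag{A.1}$$
Dropping the last term shows that $a_u\ge a_t$. So $a_t$ increases to a limit $a$, and $r_t(\Omega)\to1-aZ_\infty$.

Now take $t=t_{k-1}$ and $u=t_k$. By Lemma 1, every entry of the last term in (A.1) is at least $\epsilon_kr_t(\Omega)$. Dividing by $w_u\le1$, we get
$$a_{t_k}-a_{t_{k-1}}\ \ge\ \epsilon_k\,r_{t_{k-1}}(\Omega).$$
The left-hand sides sum to at most one, whereas $\sum\epsilon_k=\infty$. Hence the limit of $r_t(\Omega)$ is zero. Thus $r_t\to0$ and $a=1/Z_\infty$, and so
$$p_t=a_tw_t+r_t\ \longrightarrow\ w_\infty/Z_\infty=\pi_\infty.$$

*Proof of Lemma 1:* If $\omega'$ lies in a fiber $F$, then $w_t(F)\le Le^{\Delta_1/T(t)}w_t(\omega')$. So at any time $t\le t_k$, whatever the past, each state has probability at least $L^{-1}e^{-\Delta_1/T(t_k)}$ of being drawn. The event $X(t_k)=\omega$ occurs exactly when each site $s$ receives the state $\omega_s$ at its last visit in the block. These visits take place at $N$ distinct nonrandom times. Conditioning on them in chronological order gives the bound $\epsilon_k$. Q.E.D.

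*Proof of Theorem E:* Let $c=1/|\Omega_0|$, and measure the shortfall of $p_t$ by
$$d_t=\Big(c-\frac{p_t}{w_t}\Big)^+,\qquad V_t=\sum_\Omega w_td_t^2.$$

*Lemma 2:* For $t\ge1$, the function $d_t$ does not depend on the state at site $n_t$, and
$$\sum_\Omega w_t(d_t-d_{t-1})^2\le V_{t-1}-V_t. \tag{A.2}$$

We first deduce the theorem. By (A.2), $V_t$ is nonincreasing. Let $h_k$ be the largest value of $\|d_t-d_{t-1}\|$ in the block $(k-1)\tau<t\le k\tau$. In that block $w_t\ge e^{-\Delta/T(k\tau)}$, so summing (A.2) gives
$$\sum_{k\ge1}e^{-\Delta/T(k\tau)}h_k^2\le V_0.$$
The terms of (4.2) are nonincreasing, so $\sum_ke^{-\Delta/T(k\tau)}=\infty$. Consequently $h_k\to0$ along some subsequence.

Each site $s$ equals $n_t$ for some $t$ in the $k$th block. For that $t$, the function $d_t$ does not depend on the state at $s$, and $\|d_{k\tau}-d_t\|\le\tau h_k$. Changing the state at any one site therefore changes $d_{k\tau}$ by at most $2\tau h_k$.

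Since $p_{k\tau}$ has mass one, some configuration has $p_{k\tau}/w_{k\tau}\ge1/Z_{k\tau}$. At that configuration $d_{k\tau}\le c-1/Z_{k\tau}$, the right-hand side being nonnegative because $Z_{k\tau}\ge|\Omega_0|$. Any other configuration is reached by at most $N$ one-site changes, so
$$\|d_{k\tau}\|\le c-1/Z_{k\tau}+2N\tau h_k.$$

As $Z_t\to1/c$, this bound tends to zero along the subsequence. So does $V_{k\tau}$, and monotonicity gives $V_t\to0$. On $\Omega_0$ we have $w_t=1$, and hence $p_t\ge c-\sqrt{V_t}$ there. Since $c|\Omega_0|=1$, it follows that $p_t\to\pi_0$.

*Proof of Lemma 2:* Let $F$ be a fiber at time $t$. By (2.2), $d_t$ takes on $F$ the constant value
$$d=\big(c-p_{t-1}(F)/w_t(F)\big)^+.$$
This is the first assertion. Next, $w_t\le w_{t-1}$ implies $d_{t-1}\ge c-p_{t-1}/w_t$, and also $d_{t-1}\ge0$. Multiplying by $w_t$ and summing over $F$,
$$\sum_Fw_td_{t-1}\ \ge\ \big(c\,w_t(F)-p_{t-1}(F)\big)^+=d\,w_t(F).$$
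Multiply by $d$ and sum over all fibers to obtain $\sum_\Omega w_td_td_{t-1}\ge V_t$. Then
$$\sum_\Omega w_t(d_t-d_{t-1})^2\ \le\ V_t-2V_t+\sum_\Omega w_td_{t-1}^2\ \le\ V_{t-1}-V_t,$$
where the last step again uses $w_t\le w_{t-1}$. Q.E.D.
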